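# Structured Stochastic Linear Bandits with a Black-Box Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a structured stochastic linear bandit, a learner plays $T$ vectors from a decision set in $\mathbb R^p$ and observes noisy linear losses whose parameter is simple with respect to some norm. Johnson, Sivakumar and Banerjee proposed to measure this simplicity by a Gaussian width, and to exploit it by solving convex programs involving the norm. We ask what regret is achievable with a given number of such programs. For squared width $k\gtrsim\log p$ and a budget of $Q\gtrsim\log^2T$ programs, we show that the minimax regret over all norms and decision sets is of order

$$\min\Big\{p\sqrt T,\ \ \sqrt{kpT\log\tfrac{eT}{kp}}+(kp)^{1/4}\,T^{3/4}\,Q^{-\Theta(1/k)}\Big\},\qquad T\ge kp .$$

Gaussian width therefore yields $\sqrt T$ regret for every norm, with no restricted eigenvalue condition, but it takes exponentially many programs. Logarithmically many programs give $(kp)^{1/4}T^{3/4}$, and $e^k$ programs do no better. If one-way functions exist, a gap persists for explicit norms computable in polynomial time.

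## 1 Introduction

We study the stochastic linear bandit [9, 1]. In round $t=1,\dots,T$ the learner picks $x_t$ from a set $\mathcal X\subset\mathbb R^p$ and observes $\ell_t=\langle x_t,\theta^*\rangle+\eta_t$. Its regret is

$$R_T=\sum_{t=1}^T\Big(\langle x_t,\theta^*\rangle-\min_{x\in\mathcal X}\langle x,\theta^*\rangle\Big).$$

Without assumptions on $\theta^*$, the optimal regret is of order $p\sqrt T$. Johnson, Sivakumar and Banerjee [13] considered parameters whose structure is described by an arbitrary norm $R(\cdot)$. They stated a bound $\widetilde O(\sqrt{kpT})$, where $\sqrt k$ is the Gaussian width of the unit ball of $R$ times a compatibility constant. Their algorithm uses the norm as a black box: given a few geometric constants, it solves one regularized regression per round.

This suggests a question. *If the norm is available only through convex programs, how many programs does it take to turn small Gaussian width into small regret?*

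The analysis in [13] does not settle the question, even for unlimited computation. To keep a restricted eigenvalue (RE) bounded below, that algorithm samples each action from a ball of non-vanishing radius, and this makes its regret linear (Remark 1 in Appendix A). The underlying difficulty is that Gaussian width describes well-conditioned designs, and a decision set need not contain one.

**Overview of Results.** We determine the minimax regret for every budget $Q\gtrsim\log^2T$, up to absolute constants in the rate and in the exponent of $Q$. There are three conclusions.

1. The rate $\widetilde O(\sqrt{kpT})$ is attainable for every norm and every decision set. The exact order is $\sqrt{kpT\log(eT/kp)}$, capped at $p\sqrt T$. Here $k$ only has to bound the statistical dimension of the descent cone, which can be far smaller than the quantity used in [13].
2. With $O(\log T)$ convex programs, the regret is $O((kp)^{1/4}T^{3/4})$. This is sublinear once $T\gg kp$, whereas an unstructured method needs $T\gg p^2$.
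3. With at most $e^k$ programs, no learner beats $\min\{p\sqrt T,(kp)^{1/4}T^{3/4}\}$. This is unconditional, and it allows arbitrary convex programs and unlimited other computation. For such learners, small width is worth nothing in the worst case once $T\ge p^3/k$.

### 1.1 Previous Works

For unstructured parameters, optimism gives regret $\widetilde O(p\sqrt T)$ [9, 1]. Wang [24] recently showed that phased elimination attains $O(p\sqrt T)$ on every fixed decision set. We use the same elimination template [15, Chapter 22] and, as in [24], let the confidence level vary geometrically across phases.

Particular structures have been treated on arbitrary decision sets. The regret is $\widetilde O(\sqrt{spT})$ for $s$-sparse vectors [2], and $\widetilde O((d_1+d_2)^{3/2}\sqrt{rT})$ for matrices of rank $r$ [14, 17]. These results rely on an explicit description of the parameter class. Russo and Van Roy [21] bound regret through covering numbers when such a description is available.

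After [13], general norms were studied under assumptions that supply a good design. Sivakumar, Wu and Banerjee [22] assume Gaussian perturbations of the actions. Li, Barik and Honorio [16] assume a decomposable norm and an RE condition, and obtain regret of order $T^{2/3}$. In estimation, Amelunxen, Lotz and Walvin [4] control the effect of a linear map on the statistical dimension by a condition number. Our bounds involve no condition number.

On the computational side, Zhang, Wainwright and Jordan showed that RE conditions cannot be dropped in sparse regression, either for polynomial-time estimators with sparse output under a complexity assumption [26], or for separable regularizers [27]. Our lower bounds use a less natural norm but place no restriction on the form of the learner. They follow the oracle tradition of [20]. The idea of hiding a short key that only an unbounded learner can exploit goes back at least to Decatur, Goldreich and Ron [10].

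Section 2 recalls the geometry, and Section 3 gives the model and the algorithm. Section 4 states the regret bounds. Section 5 derives the two main bounds from five technical theorems, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Background: Gaussian Width and Descent Cones

Throughout, $g$ is a standard Gaussian vector, and $C,c>0$ are absolute constants that may change from line to line. We write $B(x,\rho)$ for a closed Euclidean ball, $B_2^p=B(0,1)$, $\|u\|_H^2=u^\top Hu$, and $H^+$ for the pseudoinverse. The Gaussian width of a set is $w(K)=\mathbb E\sup_{u\in K}\langle g,u\rangle$.

Let $\Omega_R$ be the unit ball of $R$. Following [13], the restricted error set and the compatibility constant at $\theta$ are

$$E_r(\theta)=\{u:R(\theta+u)\le R(\theta)+\tfrac12R(u)\},\qquad \psi(\theta)=\sup_{0\ne u\in E_r(\theta)}\frac{R(u)}{\|u\|_2}.$$

We write their complexity measure as $\Gamma(\theta)=\psi^2(\theta)\,w^2(\Omega_R)+1$.

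The descent cone $\mathcal D(\theta)$ is the closed cone generated by $\{u:R(\theta+u)\le R(\theta)\}$. Its statistical dimension [3] is $\delta(\theta)=\mathbb E\|\Pi_{\mathcal D(\theta)}g\|_2^2$, where $\Pi$ denotes Euclidean projection.

The function $\|\Pi_{\mathcal D}g\|_2=\sup_{u\in\mathcal D\cap B_2^p}\langle g,u\rangle$ is 1-Lipschitz, so its variance is at most one. Also $\mathcal D\cap B_2^p\subseteq\psi\,\Omega_R$. Therefore

$$w^2(\mathcal D(\theta)\cap B_2^p)\le\delta(\theta)\le\Gamma(\theta).\tag{1}$$

Our upper bounds assume only $\delta(\theta^*)\le k$, and our lower bounds hold even when $\Gamma(\theta^*)\le k$. The minimax rate is thus the same under both measures.

## 3 Black-Box Structured Bandits: Problem and Algorithm

### 3.1 Problem Setting

The learner knows $\mathcal X$, $T$ and an integer $k$ with $1\le k\le p$ and $T\ge kp$. We put $\bar T=T/(kp)$. The learner may randomize, and it obtains information about $R$ by calling an oracle at times of its choosing. Only these calls are counted.

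### 3.2 Assumptions and Definitions

**Assumption 1.** The set $\mathcal X\subseteq B_2^p$ is nonempty and compact.

**Assumption 2.** Given the past and $x_t$, the noise satisfies $\mathbb Ee^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 3.** $\|\theta^*\|_2=1$ and $\delta(\theta^*)\le k$. The value $R(\theta^*)$ is unknown.

**Definition 1.** A *call* is a lower semicontinuous convex function $F:\mathbb R^{p+1}\to(-\infty,\infty]$ such that, for every norm $R$, the program

$$\text{minimize }F(\theta,r)\quad\text{subject to}\quad R(\theta)\le r$$

is infeasible or has a minimizer. The oracle reports infeasibility or returns the minimizer of least Euclidean length.

One call can evaluate $R$ or its dual norm, or compute a proximal map. One call can also solve an entire penalized or constrained regression, with any design.

### 3.3 Algorithm

The algorithm has one parameter, the number $N\ge1$ of *cells*. Put

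$$\rho=\min\{1,\,12N^{-1/(8k)}\},\qquad W=2\sqrt{k+1+\log N}.$$

Phase $i=1,2,\dots$ lasts $n_i=2^ikp$ rounds, and $I$ is the number of phases completed by round $T$. With the constant $C_0$ of Theorem 6, define for $i\le I$

$$L_i=\frac{n_i}p,\qquad s_i^2=W^2+I-i,\qquad\beta_i^2=C_0\big(s_i^2+\rho s_i\sqrt{L_i}\big),\qquad\Delta_i=\beta_i\sqrt{3p/n_i}.$$

**Algorithm 1.** Before play, perform Steps 1 and 2 independently for $j=1,\dots,N$.

1. *Draw a center.* Draw $h\sim N(0,\mathbb I/k)$ and $U$ uniform on $[-12/\rho,12/\rho]$. Let
$$c_j=\operatorname{argmin}\{R(\theta):\|\theta\|_2^2-2\langle h,\theta\rangle\le U\}.\tag2$$
If $\rho=1$ or the program is infeasible, put $c_j=0$ instead.

2. *Build a cell.* Draw a fresh $g$. With $\min\emptyset=\infty$, let
$$\tau_j=\min\{R(\theta):\theta\in B(c_j,\rho),\ \langle g,\theta-c_j\rangle\ge2\rho W\},\qquad K_j=\{\theta\in B(c_j,\rho):R(\theta)\le\tau_j\}.\tag3$$

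Set $\mathcal X_1=\mathcal X$, and repeat Steps 3 to 5 for $i=1,2,\dots$ until round $T$.

3. *Play a design.* Choose $n_i$ points of $\mathcal X_i$, with repetitions allowed, as the rows of a matrix $X$. Choose them to maximize the determinant of $D=X^\top X$ on the span of $\mathcal X_i$. Play them and collect the losses in a vector $\ell$.

4. *Estimate.* With $L=L_i$, $P=(\mathbb I+D/L)^{-1}$ and $H=PD$, let
$$\hat\theta_i\in\operatorname*{argmin}_{\theta\in K_1\cup\dots\cup K_N}\ \|\theta\|_H^2-2\langle PX^\top\ell,\theta\rangle.\tag4$$

5. *Eliminate.* Let $\mathcal X_{i+1}=\{x\in\mathcal X_i:\langle x,\hat\theta_i\rangle\le\min_{x'\in\mathcal X_i}\langle x',\hat\theta_i\rangle+2\Delta_i\}$.

Step 4 takes one call per cell. Since $I\le\log_2\bar T$, there are at most $N\log_2(4T)$ calls in total.

#### 3.3.1 Discussion

**Steps 1 and 2.** The learner has no list of structured vectors, so it finds them by solving random programs. A point with a narrow descent cone is close to the solution of many such programs. Random convex programs have been used in a similar way to define sparse priors [25]. Step 2 replaces knowledge of $R(\theta^*)$: it grows a sublevel set until its width is about $2\rho W$.

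**Steps 3 to 5.** We need no lower bound on the eigenvalues of $D$. Instead, $P$ caps the large eigenvalues at $L$, which limits the noise seen by each cell. The same spectral filter appears in [8, 6]. Step 3 can be computationally hard for a general $\mathcal X$, like the bilinear step in [13], but it does not involve the norm.

## 4 Regret Bounds for Black-Box Norms

For $\gamma>0$ and $1\le Q\le\infty$, define

$$\Phi_\gamma(Q)=\min\Big\{p\sqrt T,\ \sqrt{kpT\log(e\bar T)}+(kp)^{1/4}T^{3/4}Q^{-\gamma/k}\Big\}.$$

**Theorem 1 (Upper Bounds).** *Under Assumptions 1–3, for every norm, each of the following bounds holds with probability at least $1-e^{-k}$.*

*(a) With $N=1$, Algorithm 1 makes at most $\log_2(4T)$ calls and has $R_T\le C(kp)^{1/4}T^{3/4}$.*

*(b) With $N=N_*:=\lceil(12\bar T)^{8k}\rceil$, it has $R_T\le C\sqrt{kpT\log(e\bar T)}$. If every suboptimal point of $\mathcal X$ has gap at least $\Delta$, then also $R_T\le Ckp\log(e\bar T)/\Delta$.*

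*(c) For every $Q\ge\log_2^2(4T)$, there is a learner that makes at most $Q$ calls and has $R_T\le C\,\Phi_{1/64}(Q)$.*

By (1), part (b) gives, up to logarithmic factors, both rates stated in [13]. For a polytope, apply the gap bound to its vertex set.

**Theorem 2 (Lower Bound).** *Let $p\ge2$, $C\log p\le k\le p$, $T\ge kp$ and $1\le Q\le\infty$, and let the noise be standard Gaussian. There is a full-dimensional ellipsoid $\mathcal X\subseteq B_2^p$ with the following property. For every learner making at most $Q$ calls, there are a norm and a unit vector $\theta^*$ with $\Gamma(\theta^*)\le k$ such that*

$$\mathbb P\big(R_T\ge c\,\Phi_{400}(Q)\big)\ge3/4 .$$

For $Ckp\le T\le p^3/k$, the two theorems show that $\bar T^{\Theta(k)}$ calls are necessary and sufficient to reach the optimal regret. The next result shows that the obstruction is not peculiar to the oracle model.

**Theorem 3 (Explicit Norms).** *Assume that one-way functions secure against polynomial-size circuits exist, and fix a rational $\alpha\in(0,1)$. There are norms on $\mathbb R^p$, computable in polynomial time, and boxes $\mathcal X\subseteq B_2^p$ with the following property. For $T=p^4$ and standard Gaussian noise, every polynomial-time learner has, for all large $p$,*

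$$\mathbb ER_T\ge p\sqrt T/8$$

*at some unit vector $\theta^*$ with $\Gamma(\theta^*)=O(p^\alpha)$.*

On these instances, Theorem 1(b) gives regret $O(\sqrt{p^{1+\alpha}T\log p})$.

### 4.1 Examples

In Examples 1–3, Theorem 1(b) gives the rates that a covering argument would give, up to logarithms. The new statement is Theorem 1(a), which uses $O(\log T)$ convex programs on an arbitrary decision set. The values of $k$ come from [7, 13] and (1).

**Example 1 (Sparse).** For the $L_1$ norm and $s$ nonzero entries, $k=O(s\log(ep/s))$. The regret is $\widetilde O((sp)^{1/4}T^{3/4})$.

**Example 2 (Group Sparse).** For $s$ active groups among $K$ disjoint groups of size $m$, $k=O(s(m+\log K))$. The regret is $\widetilde O((smp)^{1/4}T^{3/4})$.

**Example 3 (Low-Rank).** For the nuclear norm and a $d\times d$ matrix of rank $r$, we have $p=d^2$ and $k=O(rd)$. The regret is $O((rd^3)^{1/4}T^{3/4})$.

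**Example 4 (Weighted Sparse).** Let $R(\theta)=\lambda|\theta_1|+\sum_{i\ge2}|\theta_i|$ and $\theta^*=e_2$. The descent cone lies in the product of $\mathbb R$ with an $L_1$ descent cone, so $\delta(\theta^*)=O(\log p)$ for every $\lambda>0$. In contrast, $\Gamma(\theta^*)\to\infty$ as $\lambda\to0$.

## 5 Overview of the Analysis

### 5.1 Upper Bounds

The first two results, proved in Appendix B, show that the cells capture $\theta^*$ and have small width.

**Theorem 4.** *Under Assumption 3, for any $0<\rho\le1$, the solution of (2) lies in $B(\theta^*,\rho)$ with probability at least $(\rho/12)^{7k}$.*

**Theorem 5.** *Fix the center $c_j$ and let $W\ge2\sqrt k$. The cell in (3) satisfies $\mathbb P(w(K_j)>3\rho W)\le e^{-W^2/2}$. If Assumption 3 holds and $\theta^*\in B(c_j,\rho)$, then also $\mathbb P(\theta^*\notin K_j)\le e^{-W^2/2}$.*

The third result, proved in Appendix C, gives a confidence ellipsoid that is valid for every design.

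**Theorem 6.** *Fix $X$ and $L>0$. Let $K_1,\dots,K_N$ be nonempty compact sets of diameter at most $2\rho$ and width at most $3\rho W$, whose union contains $\theta^*$. For $s\ge W$, with probability at least $1-3Ne^{-s^2}$, the estimate (4) satisfies*

$$\|\hat\theta-\theta^*\|_H^2\le C_0\big(s^2+\rho s\sqrt L\big),$$

*where $C_0$ is an absolute constant. If the union is replaced by $\mathbb R^p$, the bound $C_0(p+s^2)$ holds with probability at least $1-2e^{-s^2}$.*

**Proof of Theorem 1.** There are three ways in which the algorithm can fail.

- *No center is within $\rho$ of $\theta^*$.* This is impossible if $\rho=1$. Otherwise $N(\rho/12)^{7k}=(12/\rho)^k\ge k+2$, so by Theorem 4 the probability is at most $e^{-k-2}$.
- *Some cell is too wide, or the cell of the first such center misses $\theta^*$.* By Theorem 5 the probability is at most $(N+1)e^{-W^2/2}\le e^{-k-2}$.
- *The cells are good, but $\|\hat\theta_i-\theta^*\|_H>\beta_i$ in some phase.* Each design is fixed at the start of its phase. By Theorem 6 the probability is at most $3N\sum_{i\le I}e^{-s_i^2}\le e^{-k-2}$.

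These probabilities sum to less than $e^{-k}$. Suppose that no failure occurs.

Each $x\in\mathcal X_i$ lies in the range of $D$. Lemma 6 in Appendix A gives

$$x^\top H^+x=x^\top D^+x+\|x\|_2^2/L_i\le3p/n_i .$$

So capping the spectrum costs only a constant factor, and $|\langle x,\hat\theta_i-\theta^*\rangle|\le\Delta_i$ on $\mathcal X_i$. By induction, optimal points are never eliminated, and every point of $\mathcal X_{i+1}$ has gap at most $4\Delta_i$. The first phase costs at most $2n_1=4kp$, so

$$R_T\le4kp+8\sum_{i\le I}\beta_i\sqrt{3pn_i}.\tag5$$

We have $n_i\le2^{i-I}T$ and $\beta_i^2\le C_0(1+I-i)\big(W^2+\rho W\sqrt{k\bar T}\big)$. Since $N\le(12/\rho)^{8k}$, we also have $W^2\le Ck\log(e/\rho)$, and hence $\rho W\le C\sqrt{k\rho}$. Summing the series in (5) gives

$$R_T\le C\sqrt{pT}\,\Big(k+\log N+k\sqrt{\rho\bar T}\Big)^{1/2}.\tag6$$

Taking $N=1$ proves (a).

For $N=N_*$ we have $\rho\le1/\bar T$, and (6) gives the first bound in (b). In this case every $\beta_i^2$ is at most $\bar\beta^2=Ck\log(e\bar T)$. Under the gap condition, phase $i+1$ incurs regret only if $4\Delta_i\ge\Delta$, which forces $n_i\le48p\bar\beta^2/\Delta^2$. Restricting (5) to those phases, and using that gaps are at most 2, gives the second bound.

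For (c), take $N=\min\{\lfloor\sqrt Q\rfloor,N_*\}$. This respects the budget, and $\rho\le\max\{1/\bar T,\,24Q^{-1/(16k)}\}$. So (6) gives the second entry of the minimum in $\Phi_{1/64}$.

If $p\sqrt T$ is the smaller entry, skip Steps 1 and 2, set $N=1$, minimize (4) over $\mathbb R^p$, and use $\beta_i^2=C_0(p+s_i^2)$. Then (5) gives $R_T\le Cp\sqrt T$ with no calls. ∎

### 5.2 Lower Bounds

We build a norm that stores a lookup table. A structured parameter consists of a low-dimensional *key* and the high-dimensional *entry* filed under that key. The losses reveal information about the entry, but the oracle can only look up entries by key.

Write vectors as $(\xi,y)\in\mathbb R^q\times\mathbb R^d$, and let $0<\rho\le1/4$. The keys form a finite set $\mathcal A\subset S^{q-1}$ with

$$\|a-a'\|_2\ge4\sqrt\rho\quad\text{and}\quad\|a+a'\|_2\ge4\sqrt\rho\qquad(a\ne a').\tag7$$

Let $M$ be a norm on $\mathbb R^d$. A table is a family $(z_a)_{a\in\mathcal A}$ with $M(z_a)\le\rho$. It defines the norm $R=\max\{R_0,\max_aS_a\}$, where

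$$R_0(\xi,y)=\|\xi\|_2+M(y),\qquad S_a(\xi,y)=(1+\rho)|\langle a,\xi\rangle|+M\big(y-\langle a,\xi\rangle z_a\big).$$

**Theorem 7.** *(i) Every positive multiple $\theta$ of $(a,z_a)$ satisfies $\Gamma(\theta)\le36(\sqrt q+w(\Omega_M))^2+1$.*

*(ii) The answer to any call is determined by at most one entry of the table. The key of that entry does not depend on the table.*

We also need a small set of entries that is hard to learn. The sparse vectors in the usual construction [15, Chapter 24] would lose a logarithm, so we use a random set.

**Theorem 8.** *There are absolute constants $C_1$ and $c_1\le1$ such that, for integers $d\ge2$ and $C_1\log d\le m\le d/C_1$, some spanning set $\mathcal V\subset\mathbb R^d$ of $2^m$ vectors, with lengths in $[1/2,2]$, has the following property.*

*Let $v$ be uniform on $\mathcal V$ and $\epsilon^2T\le c_1md$. Suppose a learner adaptively chooses $y_t\in B_2^d$ and observes $\epsilon\langle y_t,v\rangle+\eta_t$ with standard Gaussian noise. Then, with probability at least $0.9$, we have $\langle y_t,v\rangle\ge-1/4$ in at least $T/2$ rounds.*

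The proofs are in Appendices D and E.

**Proof of Theorem 2.** Let $q=\lfloor k/200\rfloor$ and $d=p-q\ge p/2$. By the assumption on $k$, we may take $q\ge7$ and $q-1\ge k/400$.

*Keys.* For $\lambda\in(0,1]$ to be chosen, let $\rho=\lambda/256$ and $r=4\sqrt\rho$. Let $\mathcal A$ be maximal subject to (7). The balls of radius $2r$ around $\pm\mathcal A$ cover the shell $1-r\le\|\xi\|_2\le1$. Comparing volumes gives $2|\mathcal A|(2r)^q\ge r$, that is,

$$|\mathcal A|\ge2^{q-3}\lambda^{-(q-1)/2}.\tag8$$

*Entries.* For a small absolute constant $c_2$, suppose that the integer $m$ satisfies

$$C_1\log p\le m\le c_2\min\{p,\ \lambda k\sqrt{\bar T}\}.\tag9$$

Take $\mathcal V$ from Theorem 8 and $\epsilon=\sqrt{c_1md/T}\le1/4$. Define

$$\Omega_M=\frac{2\epsilon}\rho\operatorname{conv}(\pm\mathcal V),\qquad z(v)=\frac{\epsilon v}{\sqrt{1-\epsilon^2\|v\|_2^2}}.$$

Then $M(z(v))\le\rho$. The standard bound on a maximum of Gaussians gives

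$$w(\Omega_M)\le\frac{C\epsilon\sqrt m}\lambda\le\frac{Cm}{\lambda\sqrt{k\bar T}}\le Cc_2\sqrt k\le\sqrt q .$$

Whenever $z_a=z(v)$, the unit vector $\theta_{a,v}=\big(\sqrt{1-\epsilon^2\|v\|_2^2}\,a,\ \epsilon v\big)$ is a positive multiple of $(a,z_a)$. By Theorem 7(i), $\Gamma(\theta_{a,v})\le144q+1\le k$.

*Decision set.* Let $\kappa=\epsilon/(10\sqrt T)$ and $\mathcal X=\{(\xi,y):\|\xi\|_2^2/\kappa^2+\|y\|_2^2\le1\}$. Under $\theta_{a,v}$, the optimal mean loss is at most $-\epsilon/2$. An action with $\langle y,v\rangle\ge-1/4$ has mean loss at least $-\epsilon/4-\kappa$. The event in Theorem 8 therefore implies

$$R_T\ge\epsilon T/14\ge c\sqrt{mpT}.\tag{10}$$

The key contributes at most $\kappa$ to each mean. By Lemma 5, deleting this contribution from the observations changes probabilities by at most $1/20$.

*Unlimited calls.* Take $\lambda=\bar T^{-1/4}$ and $m=\lfloor c_3\min\{p,k\log(e\bar T)\}\rfloor$ with $c_3$ small. Then (9) holds, because $\log(e\bar T)\le4\bar T^{1/4}$ and $k\ge C\log p$. By (8), $|\mathcal A|\ge2^m$.

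Fix a table that lists every $z(v)$, and draw $v$ uniformly. The norm does not depend on $v$, so Theorem 8 applies. With probability at least $0.85$,

$$R_T\ge c\min\Big\{p\sqrt T,\ \sqrt{kpT\log(e\bar T)}\Big\}.\tag{11}$$

*At most $Q<\infty$ calls.* Take $\lambda=Q^{-2/(q-1)}$, so that $|\mathcal A|\ge10Q$. Let $m$ be the integer part of the right side of (9). Our target is

$$R_T\ge c\min\Big\{p\sqrt T,\ (kp)^{1/4}T^{3/4}Q^{-1/(q-1)}\Big\}.\tag{12}$$

If $m<C_1\log p$, the minimum in (12) is $O(\sqrt{kpT})$, and (11) suffices. Otherwise (9) holds.

Draw $v$ and $(v_a)_{a\in\mathcal A}$ uniformly from $\mathcal V$, and $a^*$ uniformly from $\mathcal A$, all independently. First run the learner with the table $z_a=z(v_a)$ and the observations $\epsilon\langle y_t,v\rangle+\eta_t$. The table is independent of $v$, so the event of Theorem 8 has probability at least $0.9$.

This run is independent of $a^*$. By Theorem 7(ii), it reads entry $a^*$ with probability at most $Q/|\mathcal A|\le0.1$. If that entry is not read, overwriting it by $z(v)$ leaves the run unchanged.

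Now overwrite the entry and restore the contribution of the key. The result is a valid instance with $\theta^*=\theta_{a^*,v}$. On it, (10) and hence (12) hold with probability at least $0.9-0.1-0.05=3/4$.

Finally, use whichever construction gives the larger bound, and fix an instance on which the probability is at least its average. The larger of the two minima is at least $\Phi_{400}(Q)/2$. ∎

Theorem 3 follows by filling the table with the outputs of a pseudorandom generator (Appendix F).

## 6 Conclusions

Gaussian width controls the regret of structured linear bandits for every norm and decision set, with no restricted eigenvalue condition. The rate it guarantees depends on computation. A few convex programs give $(kp)^{1/4}T^{3/4}$, and reaching $\widetilde O(\sqrt{kpT})$ can require exponentially many.

We have not identified the best constant in the exponent of $Q$. Our lower bounds concern worst-case norms, and they leave open whether efficient methods can do better for the $L_1$ or nuclear norm.

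# Appendix

## A Definitions and Background

Lemmas 1–4 are published results.

**Lemma 1** (conic Steiner formula [19]). *For a closed convex cone $\mathcal D\subseteq\mathbb R^p$, the variable $\|\Pi_{\mathcal D}g\|_2^2$ is a mixture of chi-squared variables: it has the law of $\chi^2_J$ for a random $J\in\{0,\dots,p\}$. In particular $\mathbb EJ=\mathbb E\|\Pi_{\mathcal D}g\|_2^2$.*

**Lemma 2** (Gaussian concentration). *If $f$ is $\rho$-Lipschitz and $s\ge0$, then $\mathbb P(f(g)\ge\mathbb Ef(g)+\rho s)\le e^{-s^2/2}$.*

**Lemma 3** (Talagrand; see [23, Theorems 8.5.5 and 8.6.1]). *Suppose $\mathbb Ee^{\langle\zeta,u\rangle}\le e^{L\|u\|_2^2/2}$ for all $u$, and let $K$ be compact. With probability at least $1-2e^{-s^2}$,*

$$\sup_{u,u'\in K}\langle\zeta,u-u'\rangle\le C\sqrt L\,\big(w(K)+s\operatorname{diam}K\big).$$

**Lemma 4** ([5], [23, Theorem 8.3.23]). *Let $\mathcal C$ be the class of sets $\{f_1>0,\ f_2>0\}\subseteq\mathbb R^d$, where $f_1,f_2$ are polynomials of degree at most two. Its VC dimension is $O(d^2)$. Hence the empirical measure $\hat\nu$ of $n$ independent samples from any law $\nu$ satisfies $\mathbb E\sup_{S\in\mathcal C}|\hat\nu(S)-\nu(S)|\le Cd/\sqrt n$.*

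**Lemma 5.** *Suppose two environments with standard Gaussian noise have means that differ by at most $\kappa$ at every action. Then the laws of a learner's $T$-round transcripts are within $\kappa\sqrt T/2$ in total variation.*

*Proof.* By the chain rule, the relative entropy is at most $T\kappa^2/2$. Apply Pinsker's inequality. ∎

**Lemma 6** (exchange argument, cf. [18]). *A design of $n\ge2p$ points chosen as in Step 3 satisfies $x^\top D^+x\le2p/n$ for all $x\in\mathcal X_i$.*

*Proof.* Work in the span of $\mathcal X_i$, of dimension $d\le p$, and put $b=x^\top D^{-1}x$. Replacing a design point $x_t$ by $x$ multiplies the determinant by

$$(1+b)(1-x_t^\top D^{-1}x_t)+(x^\top D^{-1}x_t)^2,$$

which is at most one by maximality. Summing over $t$ gives $(1+b)(n-d)+b\le n$. So $b\le d/(n-d+1)\le2p/n$. ∎

**Remark 1.** On $\mathcal X=B_2^p$, the algorithm of [13] plays uniformly on $B_2^p\cap B(x',1/2)$ for some unit vector $x'$. This set contains a ball of radius $1/4$, so $\mathbb P(\|x_t+\theta^*\|_2\le1/8)\le2^{-p}$. The regret of the round is $1+\langle x_t,\theta^*\rangle\ge\|x_t+\theta^*\|_2^2/2$. Its expectation is therefore at least $1/256$ in every such round.

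## B Centers and Cells

**Proof of Theorem 4.** Let $\mathcal D=\mathcal D(\theta^*)$ and $f(\theta)=\|\theta\|_2^2-2\langle h,\theta\rangle$. Consider the two conditions

$$\|\Pi_{\mathcal D}(h-\theta^*)\|_2\le\rho/4,\qquad f(\theta^*)\le U\le f(\theta^*)+\rho^2/2.\tag{13}$$

Under (13), $\theta^*$ is feasible for (2). The solution $\theta^*+u$ then has $R(\theta^*+u)\le R(\theta^*)$, so $u\in\mathcal D$. Therefore

$$\rho^2/2\ge f(\theta^*+u)-f(\theta^*)=\|u\|_2^2-2\langle h-\theta^*,u\rangle\ge\|u\|_2^2-\tfrac\rho2\|u\|_2 ,$$

which gives $\|u\|_2\le\rho$. It remains to bound the probability of (13) from below.

Let $S=\{x:\|\Pi_{\mathcal D}x\|_2\le\rho\sqrt k/4\}$. In Lemma 1 we have $\mathbb EJ\le k$, so $\mathbb P(J\le2k)\ge1/2$. Also $\mathbb P(\chi^2_{2k}\le2b)\ge e^{-b}b^k/k!$, since the left side is the probability that a Poisson variable of mean $b$ is at least $k$. Taking $b=\rho^2k/32$ gives

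$$\mathbb P(g\in S)\ge\tfrac12e^{-k/32}(\rho^2/32)^k\ge(\rho/9)^{2k}.$$

For any vector $a$, a change of measure and the Cauchy–Schwarz inequality give $\mathbb P(g\in S)^2\le e^{\|a\|_2^2}\,\mathbb P(g-a\in S)$. Take $a=\sqrt k\,\theta^*$. The first condition in (13) then has probability at least

$$e^{-k}(\rho/9)^{4k}\ge(\rho/12)^{4k}.$$

Next, $\mathbb P(|\langle h,\theta^*\rangle|>5/\rho)\le2e^{-25k/(2\rho^2)}\le\frac12(\rho/12)^{4k}$. Outside this event, $|f(\theta^*)|\le11/\rho$. The interval in (13) then lies in $[-12/\rho,12/\rho]$ and contains $U$ with probability $\rho^3/48$. Altogether, (13) has probability at least

$$\frac{\rho^3}{96}(\rho/12)^{4k}\ge(\rho/12)^{7k}.\qquad∎$$

**Proof of Theorem 5.** Let $K(\tau)=\{\theta\in B(c_j,\rho):R(\theta)\le\tau\}$, and let $\tau_0$ be the minimum of $R$ on the ball. For finite $\tau\ge\tau_0$, put $f_\tau(g)=\max_{\theta\in K(\tau)}\langle g,\theta-c_j\rangle$. This function is $\rho$-Lipschitz with mean $w(K(\tau))$, and

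$$\tau_j\le\tau\iff f_\tau(g)\ge2\rho W.\tag{14}$$

Suppose $\theta^*\in B(c_j,\rho)$, and take $\tau=R(\theta^*)$. Then $K(\tau)-\theta^*\subseteq\mathcal D(\theta^*)\cap B(0,2\rho)$. By (1), $w(K(\tau))\le2\rho\sqrt k\le\rho W$. Now (14) and Lemma 2 give $\mathbb P(\tau_j\le R(\theta^*))\le e^{-W^2/2}$, which proves the second claim.

For the first claim, let $\mathcal J=\{\tau\in[\tau_0,\infty):w(K(\tau))>3\rho W\}$. For each $\tau\in\mathcal J$, (14) and Lemma 2 give $\mathbb P(\tau_j>\tau)\le e^{-W^2/2}$.

We check that $\mathcal J$ has no least element. The set $K(\tau_0)$ is a single point. Indeed, the midpoint of two distinct minimizers would be interior to the ball and thus a local minimizer of $R$, which forces $\tau_0=0$ and $K(\tau_0)=\{0\}$. So $\tau_0\notin\mathcal J$. By convexity, for $s\in(0,1)$,

$$K((1-s)\tau+s\tau_0)\supseteq(1-s)K(\tau)+sK(\tau_0).$$

The right side has width $(1-s)w(K(\tau))$, so any $\tau\in\mathcal J$ can be decreased slightly within $\mathcal J$.

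Finally, $K(\infty)=K(\tau)$ for large finite $\tau$. Hence $\{w(K_j)>3\rho W\}$ is the union of the nested events $\{\tau_j>\tau\}$ over $\tau\in\mathcal J$. Its probability is at most $e^{-W^2/2}$. ∎

## C Ellipsoid Bound

**Proof of Theorem 6.** Let $\eta$ be the noise vector and $\zeta=PX^\top\eta$. Up to an additive constant, the objective in (4) equals $\|\theta-\theta^*\|_H^2-2\langle\zeta,\theta-\theta^*\rangle$. Since $\theta^*$ is feasible,

$$\|\hat\theta-\theta^*\|_H^2\le2\langle\zeta,\hat\theta-\theta^*\rangle.\tag{15}$$

Comparing eigenvalues shows $PDP\preceq H\preceq L\,\mathbb I$. By Assumption 2, for every $u$,

$$\mathbb Ee^{\langle\zeta,u\rangle}\le e^{\|u\|_H^2/2}\le e^{L\|u\|_2^2/2}.$$

Let $\theta_j$ be a point of $K_j$ nearest to $\theta^*$ in $\|\cdot\|_H$. Apply Lemma 3, a Chernoff bound and a union bound. With probability at least $1-3Ne^{-s^2}$, for all $j$,

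$$\sup_{\theta\in K_j}\langle\zeta,\theta-\theta_j\rangle\le C\rho s\sqrt L,\qquad\langle\zeta,\theta_j-\theta^*\rangle\le\sqrt2\,s\,\|\theta_j-\theta^*\|_H .$$

Choose $j$ with $\hat\theta\in K_j$. Then $\|\theta_j-\theta^*\|_H\le\|\hat\theta-\theta^*\|_H$, and (15) yields

$$\|\hat\theta-\theta^*\|_H^2\le2C\rho s\sqrt L+2\sqrt2\,s\,\|\hat\theta-\theta^*\|_H .$$

Hence $\|\hat\theta-\theta^*\|_H^2\le4C\rho s\sqrt L+8s^2$.

For the unconstrained estimate, note that $\zeta$ lies in the range of $H$. So (15) gives $\|\hat\theta-\theta^*\|_H\le2\|(H^+)^{1/2}\zeta\|_2$. Apply Lemma 3 to $(H^+)^{1/2}\zeta$ with $L=1$ and $K=B_2^p$. ∎

## D A Norm That Stores a Table

**Proof of Theorem 7.** Define the open sets $O_a=\{(\xi,y):(1+2\rho)|\langle a,\xi\rangle|>\|\xi\|_2\}$. On $O_a$, the unit vector $\xi/\|\xi\|_2$ has inner product greater than $1-2\rho$ with $a$ or $-a$. Thus

$$\min_\pm\big\|\,\xi/\|\xi\|_2\pm a\,\big\|_2<2\sqrt\rho\qquad\text{on }O_a.\tag{16}$$

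By (7), the sets $O_a$ are pairwise disjoint. The triangle inequality gives

$$S_a(\xi,y)\le(1+2\rho)|\langle a,\xi\rangle|+M(y),\tag{17}$$

so $S_a\le R_0$ outside $O_a$. Consequently $R$ equals $R_a:=\max\{R_0,S_a\}$ on $O_a$. Outside $\bigcup_aO_a$, the norms $R$, $R_0$ and all $R_a$ agree.

*(i)* Since $\psi$ is invariant under positive scaling, take $\theta=(a,z_a)$. This point lies in $O_a$, and $R_0(\theta)\le1+\rho=S_a(\theta)$. So $R(\theta)=1+\rho$.

Let $u=(\xi,y)\in E_r(\theta)$ and $b=(1+2\rho)\|\xi\|_2$. By (17), $R(u)\le b+M(y)$. On the other hand,

$$R(\theta+u)\ge S_a(\theta+u)=(1+\rho)|1+\langle a,\xi\rangle|+M(y-\langle a,\xi\rangle z_a)\ge R(\theta)+M(y)-b .$$

The definition of $E_r$ now gives $M(y)-b\le\frac12(b+M(y))$, that is, $M(y)\le3b$. Hence $R(u)\le4b\le6\|u\|_2$, and $\psi(\theta)\le6$.

Since $R\ge R_0$, we also have $\Omega_R\subseteq B_2^q\times\Omega_M$. So $w(\Omega_R)\le\sqrt q+w(\Omega_M)$.

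*(ii)* Fix a call $F$. Compare points $\pi=(\theta,r)$ with $F(\pi)<\infty$ lexicographically by $(F(\pi),\|\pi\|_2)$. The oracle returns the unique best point of the epigraph. Convexity of $F$ and strict convexity of the Euclidean ball give the following property:

(∗) If $\pi_0\ne\pi$ and $\pi_0$ is at least as good as $\pi$, then every interior point of the segment between them is strictly better than $\pi$.

Note that $\operatorname{epi}R\subseteq\operatorname{epi}R_a\subseteq\operatorname{epi}R_0$. First solve the program for $R_0$, which does not involve the table. If it is infeasible, so is the program for $R$. If its solution $\pi_0$ lies in no $O_a\times\mathbb R$, then $\pi_0\in\operatorname{epi}R$, and $\pi_0$ is the answer.

Otherwise $\pi_0\in O_a\times\mathbb R$ for exactly one $a$. Read $z_a$ and solve the program for $R_a$. Infeasibility again passes to $R$, so suppose that the solution is $\pi_a$.

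Assume that $\pi_a\in O_{a'}\times\mathbb R$ for some $a'\ne a$. The segment from $\pi_0$ to $\pi_a$ is connected, so the disjoint open sets $O_{a''}\times\mathbb R$, $a''\in\mathcal A$, cannot cover it. Let $\pi'$ be an uncovered point. It lies in $\operatorname{epi}R_0$ by convexity, and therefore in $\operatorname{epi}R_a$. By (∗), it is strictly better than $\pi_a$, a contradiction.

So $R=R_a$ at the $\theta$-component of $\pi_a$. Thus $\pi_a\in\operatorname{epi}R$, and $\pi_a$ is the answer for $R$. ∎

## E A Small Set That Is Hard to Learn

We show that a random sample from a Gaussian prior is as hard to learn as the prior itself, for all adaptive learners at once. The idea is related to channel resolvability [11].

**Proof of Theorem 8.** Let $\nu=N(0,\mathbb I/d)$, and let $\mathcal V$ consist of $2^m$ independent samples from $\nu$, with empirical measure $\hat\nu$. Take $C_1$ large. The samples are almost surely distinct and spanning. Some length falls outside $[1/2,2]$ with probability at most $2^{m+1}e^{-cd}\le1/4$. By Lemma 4 and Markov's inequality, we can fix a sample that has these properties and satisfies

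$$\sup_{S\in\mathcal C}|\hat\nu(S)-\nu(S)|\le\alpha:=Cd\,2^{-m/2}.$$

Put $\Lambda=2^{m/4}$. For large $C_1$, we have $\alpha\Lambda\le1/(100d)$ and $\Lambda e^{-d/32}\le0.01$. By conditioning on its random seed, we may assume that the learner is deterministic.

**1. A reference process.** Given the history before round $t$, consider the posterior that the prior $\nu$ would produce. It is Gaussian with covariance at most $\mathbb I/d$. Let $\mu_t$ be the mean of $\langle y_t,v\rangle$ under this posterior, and let $\bar\mu_t$ be $\mu_t$ clipped to $[-2,2]$.

Let $\bar{\mathbb P}$ be the law of the history when the $t$th observation is drawn from $N(\epsilon\bar\mu_t,1)$. The likelihood ratio $Z_t(v)$ of the parameter $v$ against $\bar{\mathbb P}$ satisfies

$$\log Z_t(v)=\tfrac12\sum_{s\le t}\big[(\ell_s-\epsilon\bar\mu_s)^2-(\ell_s-\epsilon\langle y_s,v\rangle)^2\big].$$

This is a quadratic polynomial in $v$. The measure $Z_t\,d\nu$ is proportional to the Gaussian posterior, and $\bar{\mathbb E}\int Z_t\,d\nu=1$. Let $\sigma=\inf\{t:Z_t(v)>\Lambda\}$.

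**2. Comparison.** Let $\phi:\mathbb R^d\to[0,b]$ be determined by the history before round $t$. Suppose that each set $\{\phi>r\}$, $0<r<b$, has the form $\{f>0\}$ with $\deg f\le2$. In the true experiment, where $v\sim\hat\nu$,

$$\mathbb E\big[\mathbf 1\{\sigma\ge t\}\phi(v)\big]\le\bar{\mathbb E}\int\min\{Z_{t-1},\Lambda\}\,\phi\,d\hat\nu\le\bar{\mathbb E}\int\min\{Z_{t-1},\Lambda\}\,\phi\,d\nu+\alpha\Lambda b.\tag{18}$$

The first step is a change of measure, using that $\sigma\ge t$ implies $Z_{t-1}(v)\le\Lambda$. For the second step, write the inner integral as $\int_0^\Lambda\!\int_0^b\hat\nu(Z_{t-1}>s,\ \phi>r)\,dr\,ds$. For every history, all these sets belong to $\mathcal C$.

**3. The likelihood ratio stays small.** Let $e_t=\epsilon(\langle y_t,v\rangle-\bar\mu_t)$ and $\phi(v)=\min\{(\langle y_t,v\rangle-\mu_t)^2,16\}$. For $v\in\mathcal V$ we have $|\langle y_t,v\rangle|\le2$, so $e_t^2\le\epsilon^2\phi(v)$. The posterior variance bound gives $\int Z_{t-1}\phi\,d\nu\le d^{-1}\int Z_{t-1}\,d\nu$. By (18),

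$$V:=\mathbb E\sum_{t\le\sigma\wedge T}e_t^2\le\epsilon^2T\Big(\frac1d+16\alpha\Lambda\Big)\le2c_1m .$$

In the true experiment, $\log Z_t(v)=\sum_{s\le t}(e_s\eta_s+e_s^2/2)$. The stopped martingale part has second moment $V$, so $\mathbb E|\log Z_{\sigma\wedge T}(v)|\le\sqrt V+V/2$. For small $c_1$, Markov's inequality gives

$$\mathbb P(\sigma\le T)\le\frac{\sqrt V+V/2}{\log\Lambda}\le0.01 .$$

**4. Conclusion.** Apply (18) to $\phi(v)=\mathbf 1\{\langle y_t,v\rangle<-1/4\}$, whose $\nu$-integral is at most $e^{-d/32}$. For every $t\le T$,

$$\mathbb P(\langle y_t,v\rangle<-1/4)\le\mathbb P(\sigma\le T)+\Lambda e^{-d/32}+\alpha\Lambda\le0.03 .$$

By Markov's inequality, this event occurs in more than $T/2$ rounds with probability at most $0.06$. ∎

## F Explicit Norms

**Proof of Theorem 3.** Let $q=\lceil p^\alpha\rceil$ and $d=p-q$. By [12], the assumption provides a polynomial-time map $G:\{\pm1\}^{q-1}\to\{\pm1\}^d$ whose output on a uniform seed cannot be distinguished from uniform by polynomial-size circuits.

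In Theorem 7, use the keys $a=(1,\sigma)/\sqrt q$ for $\sigma\in\{\pm1\}^{q-1}$, together with

$$\rho=\frac1{4q},\qquad\epsilon=\frac{\sqrt{dp}}{4\sqrt T}\le\frac1{4p},\qquad M=\frac\rho{2\epsilon}\|\cdot\|_2,\qquad z_a=\frac{\epsilon\,G(\sigma)}{\sqrt{d(1-\epsilon^2)}} .$$

Condition (7) holds, $M(z_a)\le\rho$, and $w(\Omega_M)\le8q\epsilon\sqrt d\le2\sqrt q$. So each unit vector $\theta^*=(\sqrt{1-\epsilon^2}\,a,\ \epsilon G(\sigma)/\sqrt d)$ has $\Gamma(\theta^*)\le324q+1$.

By (16), on $O_a$ the signs of $\xi$ are those of $a$ or $-a$. To evaluate $R$, read the only candidate key from these signs and return $\max\{R_0,S_a\}$. This takes polynomial time.

Let $\mathcal X=[-1/T,1/T]^q\times[-p^{-1/2},p^{-1/2}]^d$. Write the second block of $x_t$ as $y_t/\sqrt p$ with $y_t\in[-1,1]^d$, and put $\omega=G(\sigma)$. This block contributes $\langle y_t,\omega\rangle/(4\sqrt T)$ to the mean loss. Since $\mathcal X$ is a product,

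$$R_T\ge\frac{d\sqrt T}4(1-Y),\qquad Y=-\frac1{dT}\sum_t\langle y_t,\omega\rangle\in[-1,1].$$

First suppose that $\omega$ is uniform on $\{\pm1\}^d$, and delete the contribution of the key from the observations. Flipping $\omega_j$ changes each mean by at most $1/(2\sqrt T)$. By Lemma 5, it changes the transcript by at most $1/4$ in total variation. Hence $\mathbb E[-y_{t,j}\omega_j]\le1/4$ for all $t$ and $j$, and $\mathbb EY\le1/4$.

Given $\omega$, this experiment can be simulated in polynomial time with negligible error, since the learner reads only polynomially many bits. Accepting with probability $(1+Y)/2$ defines a polynomial-size test. Therefore $\mathbb EY\le1/4+o(1)$ also when $\omega=G(\sigma)$ for uniform $\sigma$.

Restoring the key changes each mean by at most $\sqrt q/T$, which changes $\mathbb EY$ by $o(1)$. Averaged over $\sigma$, we obtain $\mathbb ER_T\ge(3/16-o(1))\,d\sqrt T\ge p\sqrt T/8$ for large $p$. Some seed attains this bound. ∎
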